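# Shortfall risk minimization and the number of trading dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the minimal shortfall risk of a European claim depends on the number $N$ of equidistant trading dates. If $N$ divides $M$, then $M$ dates do at least as well as $N$. We ask what happens otherwise. For the entropic risk measure in the multidimensional Bachelier model, and for payoffs that are sums of a bounded and a Lipschitz function, we prove that the minimal risk decreases with $N$ when all factors are traded. With non-tradable factors, the same holds for the holder of a convex Lipschitz payoff. The proof rests on the Brascamp–Lieb inequality. We then show that divisibility is the only general rule in three neighbouring situations. The first is the entropic seller of a Gaussian spread option with one non-tradable leg. The second is any loss function of polynomial growth in the one-asset Bachelier or Black–Scholes model, where more frequent trading can be worse by an arbitrary amount. The third is any shortfall risk measure in the driftless Black–Scholes model.

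**Keywords:** Shortfall risk measures, entropic risk measure, discrete time hedging, risk indifference price, dynamic programming, Brascamp–Lieb inequality.

## 1 Introduction

An investor who rebalances at finitely many dates cannot replicate a typical claim, even when the underlying continuous time model is complete. The remaining risk can be measured by a shortfall risk measure [7] and minimized over self-financed strategies. In [8], Frikha proves the existence of optimal strategies for this problem and designs algorithms to compute them. For a spark spread option, he reports the minimal risk with $N=2,4,6$ equidistant dates, for the exponential loss and for the losses $l_p(x)=x_+^p$, $p=2,3,4$. In every case the risk decreases with $N$ (see [8, Table 2]).

The comparison of two dates with four or six is an inclusion of sets of strategies. The comparison of four with six is not, since a quarterly hedger trades on dates which a hedger trading every two months never uses. *Does more frequent rebalancing lower the minimal risk?*

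Much is known as $N\to\infty$. Rates for the quadratic hedging error are obtained in [10], and non-equidistant grids are studied in [9]. For exponential hedging in the Bachelier model, with risk aversion proportional to $N$, scaling limits are proved in [4] and [5]. In [6], exponential prices of convex payoffs are shown to be monotone in the parameters of a trinomial model, at fixed $N$. These results do not compare $N$ with $N+1$.

For the variance criterion in the driftless Bachelier model, the comparison follows from known facts. The error is the gap between the integral and the left Riemann sum of the second moment of the delta. This function of time is increasing and convex, by a Hermite expansion of the kind used in [9], and such Riemann sums are monotone in $N$ (see [2]). We have not found the question treated for shortfall risk, where no such formula is available.

Our answer has two parts.

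The first is positive. For the entropic risk measure in the Bachelier model, the minimal risk is strictly decreasing in $N$ in two cases: when all factors are traded, and when the investor holds a convex payoff. We assume a mild growth condition and exclude the claims for which the grid plays no role (Theorem 2.4). The key fact is that postponing a trading date helps as long as the date does not pass the midpoint of its two neighbours. We obtain it by differentiating along a heat flow and applying the Brascamp–Lieb inequality, a method used for the functional volume product in [13]. Since one hedging step composes a Hopf–Cole and a Hopf–Lax operator, the theorem also says that a nonlinear Trotter product is monotone in its number of factors. The monotonicity of entropy in the central limit theorem [1] is a loose analogue.

The second part is negative. Suppose that $N$ does not divide $M$. Then $N$ dates beat $M$ dates for some European claim in each of the following situations.

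- The risk is entropic, the model is Gaussian, and the investor has *sold* a plain spread option with one non-tradable leg (Theorem 3.1).
- The loss has polynomial growth, as $l_p$ does, and the model is the one-asset Bachelier or Black–Scholes model. Here the gap can be arbitrarily large (Theorem 3.2).
- The loss is arbitrary and the model is the driftless Black–Scholes model (Theorem 3.4).

In particular, two dates a year can beat 365.

Section 2 sets up the problem and proves the monotonicity theorem. Section 3 contains the negative results, and Section 4 returns to the portfolios of [8]. Two proofs are deferred to the appendix.

## 2 Monotonicity of the minimal entropic risk

### 2.1 Problem formulation

The horizon is $1$. Let $W$ and $Z$ be independent standard Brownian motions in $\mathbb R^d$ and $\mathbb R^q$, with $d\ge1$ and $q\ge0$, and let $(\mathcal F_t)$ be their filtration. The factor $Z$ is observed but not traded. The price process is one of

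$$S_t=S_0+bt+\sigma W_t\quad\text{(Bachelier, $\sigma$ invertible)},$$

$$S_t=S_0e^{(b-\sigma^2/2)t+\sigma W_t}\quad\text{(Black–Scholes, $d=1$, $S_0>0$)}.$$

We take $\sigma>0$ when $d=1$.

A *grid* is a set $\pi=\{0=t_0<\dots<t_n=1\}$, with steps $h_k=t_k-t_{k-1}$. We put $\pi_N=\{k/N:0\le k\le N\}$. A strategy $\theta\in\mathcal A_\pi$ is a sequence of $\mathcal F_{t_{k-1}}$-measurable random vectors $\theta_k\in\mathbb R^d$. Its gain is

$$V^\theta=\sum_{k=1}^n\theta_k\cdot(S_{t_k}-S_{t_{k-1}}).$$

The following assumption is in force throughout.

**Assumption 2.1.** *The loss function $l:\mathbb R\to\mathbb R_+$ is convex and non-decreasing, and $\lim_{x\to-\infty}l(x)<l(x_0)$.*

The shortfall risk of a position $X$, and the minimal risk of a claim $H=\phi(S_1,Z_1)$ received by the investor, are

$$\rho(X)=\inf\{\xi:\mathbb E[l(-X-\xi)]\le l(x_0)\},\qquad \rho_\pi(H)=\inf_{\theta\in\mathcal A_\pi}\rho(H+V^\theta).$$

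We write $\rho_N=\rho_{\pi_N}$. The buyer's and seller's risk indifference prices are

$$p^b_\pi=\rho_\pi(0)-\rho_\pi(H),\qquad p^s_\pi=\rho_\pi(-H)-\rho_\pi(0).$$

If $\pi\subset\pi'$, then $\rho_{\pi'}\le\rho_\pi$. Note that

$$\pi_N\subset\pi_M\iff 1/N\in\pi_M\iff N\mid M. \tag{1}$$

Let $m=d+q$. We denote by $\mathcal L$ the class of Borel functions on $\mathbb R^m$ such that $|f(y)-f(y')|\le C(1+|y-y'|)$ for some $C$. It contains every sum of a bounded Borel function and a Lipschitz function.

We write $y=(x,z)\in\mathbb R^d\times\mathbb R^q$, and use the indices $x,z$ for blocks of gradients and matrices. A function is *separable* if it equals $a\cdot x+f_0(z)$ almost everywhere, for some $a$ and $f_0$. For $q=0$ this means affine.

### 2.2 The one step operator

In the rest of this section, $l(x)=e^{\lambda x}$ with $\lambda>0$, the model is Bachelier, and $\phi\in\mathcal L$. Let $B=(W,Z)$. For $f\in\mathcal L$ and $t>0$, define

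$$T_tf(y)=\inf_{\theta\in\mathbb R^d}\log\mathbb E\big[e^{f(y+B_t)-\theta\cdot W_t}\big].$$

**Lemma 2.1.** *Let $f\in\mathcal L$, $g(t,y)=T_tf(y)$, and let $G=D^2_yg$.*

*(i) The function $g$ is smooth, and the infimum is attained at $\theta=\nabla_xg(t,y)$. The derivatives $\partial_tg$, $\nabla g$ and $G$ are bounded, uniformly in $y$ and locally uniformly in $t>0$. Moreover $G_{xx}\prec t^{-1}I$, and*

$$2\,\partial_tg=\Delta g+|\nabla_zg|^2+\operatorname{tr}\big[(t^{-1}I-G_{xx})^{-1}(G^2)_{xx}\big]. \tag{2}$$

*(ii) The operator $T_t$ maps $\mathcal L$ into itself, preserves concavity, and does not increase uniform distances. If $f<\tilde f$ everywhere, then $T_tf<T_t\tilde f$ everywhere.*

*(iii) If $f$ is not separable, then for each $t$ the gradient $\nabla_xg(t,\cdot)$ is not constant. In particular $T_tf$ is not separable.*

*Proof.* (i) Put $u(t,y)=\log\mathbb E[e^{f(y+B_t)}]$. This function is smooth and satisfies $2\partial_tu=\Delta u+|\nabla u|^2$.

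Under the probability with density $e^{f(y+B_t)-u(t,y)}$, the vector $B_t$ has mean $t\nabla u$ and covariance $t(I+tD^2u)$. Its Lebesgue density lies between constant multiples of $e^{-C|w|-|w|^2/2t}$ and $e^{C|w|-|w|^2/2t}$. Hence $\nabla u$ and $D^2u$ are bounded, and $I+tD^2u\succeq cI$ for some $c>0$. These bounds are uniform in $y$ and locally uniform in $t$.

Let $J$ be the $m\times d$ matrix of the inclusion $x\mapsto(x,0)$. The Cameron–Martin formula gives

$$g(t,y)=\inf_\theta\big\{u(t,y-tJ\theta)+t|\theta|^2/2\big\}. \tag{3}$$

The function being minimized is strongly convex. Its minimizer is therefore unique, and smooth by the implicit function theorem. With $\hat y=y-tJ\theta$, it satisfies $\theta=\nabla_xu(t,\hat y)$. Differentiating (3) gives

$$\nabla g(t,y)=\nabla u(t,\hat y),\qquad 2\partial_tg(t,y)=\Delta u(t,\hat y)+|\nabla_zg(t,y)|^2. \tag{4}$$

Let $U=D^2u(t,\hat y)$. Since $\hat y=y-tJJ^{\mathsf T}\nabla g$, the first identity in (4) yields

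$$G=U-tUJJ^{\mathsf T}G.$$

The upper left block of this equation shows that $D:=I-tG_{xx}$ equals $(I+tU_{xx})^{-1}$, which is positive definite and bounded. Its first $d$ columns give $GJ=UJD$. Therefore $G$ is bounded, and

$$U=G+t\,GJD^{-1}J^{\mathsf T}G.$$

Taking traces and using (4) gives (2), and hence the bound on $\partial_tg$.

(ii) The operator $T_t$ is order preserving and commutes with translations and with the addition of constants. This gives the stability of $\mathcal L$ and the claim on uniform distances. Strict monotonicity holds because the infimum is attained. If $f$ is concave, then so is $u(t,\cdot)$ by Prékopa's theorem [14], and (3) is an infimum of concave functions of $y$.

(iii) Suppose $\nabla_xg\equiv a$. Then $\hat y=y-tJa$ ranges over $\mathbb R^m$, so $\nabla_xu\equiv a$. For each $v\in\mathbb R^d$, the functions $e^{f(\cdot+Jv)}$ and $e^{a\cdot v}e^f$ then have the same Gaussian convolution. They are thus equal almost everywhere, and $f$ is separable by Fubini's theorem. $\square$

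Put $\mu=\sigma^{-1}b$ and $f(x,z)=-\lambda\phi(S_0+\sigma x,z)$. By Girsanov's theorem, $W^*_t=W_t+\mu t$ is a Brownian motion under a measure $\mathbb P^*$ with

$$d\mathbb P/d\mathbb P^*=e^{\mu\cdot W_1^*-|\mu|^2/2}.$$

The term $\mu\cdot W^*_1$ is a buy-and-hold gain, so it can be absorbed in the strategy. Since $\rho(X)=\lambda^{-1}\log\mathbb E[e^{-\lambda X}]-x_0$, we obtain

$$\lambda\big(\rho_\pi(H)+x_0\big)+\frac{|\mu|^2}2=\inf_{\theta\in\mathcal A_\pi}\log\mathbb E\Big[e^{f(B_1)-\sum_k\theta_k\cdot(W_{t_k}-W_{t_{k-1}})}\Big]=T_{h_1}\cdots T_{h_n}f(0). \tag{5}$$

The last equality follows by conditioning backwards in time, and the minimizers of Lemma 2.1(i) form an optimal strategy. For separable $\phi$, and in particular for $\phi=0$, the value (5) does not depend on $\pi$.

### 2.3 Moving one trading date

We use the Brascamp–Lieb inequality [3, Theorem 4.1]. Let $\nu=e^{-\Psi}dw$ be a probability on $\mathbb R^m$, with $\Psi\in C^2$ and $D^2\Psi\succ0$. Then every $C^1$ function $F\in L^2(\nu)$ satisfies

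$$\operatorname{Var}_\nu(F)\le\int\nabla F\cdot(D^2\Psi)^{-1}\nabla F\,d\nu. \tag{6}$$

Non-tradable factors require one more inequality.

**Lemma 2.2.** *Let $t>0$ and let $G$ be a symmetric $m\times m$ matrix. Suppose that $G\preceq0$, or that $q=0$ and $G\prec t^{-1}I$. Then*

$$\operatorname{tr}\big[\big(G(t^{-1}I-G)^{-1}G\big)_{xx}\big]\le\operatorname{tr}\big[(t^{-1}I-G_{xx})^{-1}(G^2)_{xx}\big].$$

*Proof.* For $q=0$ the two sides are equal. Otherwise put $A=I-tG\succeq I$ and $K=(A_{xx})^{-1}$. After multiplication by $t$, the left side is

$$\operatorname{tr}[A_{xx}-2I+(A^{-1})_{xx}],$$

and the right side is

$$\operatorname{tr}[A_{xx}-2I+K]+\operatorname{tr}[A_{zx}KA_{xz}].$$

Block inversion gives $(A^{-1})_{xx}=K+KA_{xz}(A^{-1})_{zz}A_{zx}K$. As $(A^{-1})_{zz}\preceq I$ and $K^2\preceq K$, the trace of the last term is at most $\operatorname{tr}[A_{zx}KA_{xz}]$. $\square$

**Proposition 2.3.** *Let $f\in\mathcal L$ be non-separable. Suppose that $q=0$ or that $f$ is concave. For every $h>0$ and $y\in\mathbb R^m$, the function $s\mapsto T_sT_{h-s}f(y)$ is strictly decreasing on $(0,h/2]$.*

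*Proof.* The function is continuous by Lemma 2.1. It suffices to show that its upper right derivative is negative at each $s<h/2$.

Put $t=h-s>s$, and let $\theta$ attain the infimum in $T_s(T_tf)(y)$. Keeping $\theta$ fixed, define

$$\Phi(r)=\log\mathbb E\big[e^{g(h-r,\,y+B_r)-\theta\cdot W_r}\big].$$

Then $\Phi(r)\ge T_rT_{h-r}f(y)$, with equality at $r=s$. So it is enough to prove $\Phi'(s)<0$.

Let $\nu$ be the probability on $\mathbb R^m$ with density proportional to

$$\exp\big(g(t,y+w)-\theta\cdot w_x-|w|^2/2s\big).$$

Below, derivatives of $g$ are evaluated at $(t,y+w)$. Itô's formula, justified by the bounds of Lemma 2.1, and then (2) give

$$\begin{aligned}2\Phi'(s)&=\int\big(\Delta g+|\nabla_xg-\theta|^2+|\nabla_zg|^2-2\partial_tg\big)\,d\nu\\&=\int|\nabla_xg-\theta|^2\,d\nu-\int\operatorname{tr}\big[(t^{-1}I-G_{xx})^{-1}(G^2)_{xx}\big]\,d\nu.\end{aligned} \tag{7}$$

The first order condition for $\theta$ is $\int w_x\,d\nu=0$. Integration by parts turns it into $\theta=\int\nabla_xg\,d\nu$. The first term on the last line of (7) is therefore $\sum_{i\le d}\operatorname{Var}_\nu(\partial_ig)$.

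In both cases of the proposition, Lemma 2.1 gives $G\prec t^{-1}I$. The potential of $\nu$ thus has Hessian $s^{-1}I-G\succ t^{-1}I-G\succ0$. By (6),

$$\sum_{i\le d}\operatorname{Var}_\nu(\partial_ig)\le\int\operatorname{tr}\big[\big(G(s^{-1}I-G)^{-1}G\big)_{xx}\big]d\nu<\int\operatorname{tr}\big[\big(G(t^{-1}I-G)^{-1}G\big)_{xx}\big]d\nu.$$

The last inequality is strict because $GJ\ne0$ on a nonempty open set, by Lemma 2.1(iii). Lemma 2.2 and (7) now give $\Phi'(s)<0$. $\square$

### 2.4 Comparison of grids

We can now prove the main theorem.

**Theorem 2.4.** *Consider the entropic risk measure in the Bachelier model. Let $H=\phi(S_1,Z_1)$, with $\phi\in\mathcal L$ non-separable. Suppose that $q=0$ or that $\phi$ is convex.*

*(i) Let $\pi=(t_k)_{0\le k\le n}$ and $\pi'=(t'_k)_{0\le k\le n}$ be distinct grids with $t_k\le t'_k$ for all $k$. If the steps of $\pi'$ are non-decreasing, then $\rho_{\pi'}(H)<\rho_\pi(H)$.*

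*(ii) For every $N\ge1$,*

$$\rho_{N+1}(H)<\rho_N(H).$$

*The buyer's indifference price is strictly increasing in $N$. If $q=0$, the seller's price is strictly decreasing in $N$.*

*Proof.* (i) Let $\delta$ be the smallest step of $\pi$ and $\pi'$. Let $\mathcal K$ be the compact set of grids $\tau=(\tau_k)_{0\le k\le n}$ with $t_k\le\tau_k\le t_k'$ and with all steps at least $\delta$. By (5) and Lemma 2.1, the map $\tau\mapsto\rho_\tau(H)$ is continuous on $\mathcal K$. We show that no $\tau\ne\pi'$ minimizes it.

Put $e_j=t'_j-\tau_j$, and let $k$ be the smallest index at which $e_j$ is maximal. Then $0<k<n$, $e_k>0$ and $2e_k>e_{k-1}+e_{k+1}$. Hence

$$\tau_{k-1}+\tau_{k+1}-2\tau_k=(t'_{k-1}+t'_{k+1}-2t'_k)+(2e_k-e_{k-1}-e_{k+1})>0.$$

So $\tau_k$ lies strictly before the midpoint of its neighbours, and a small increase of $\tau_k$ keeps the grid in $\mathcal K$.

By Lemma 2.1, the value function at $\tau_{k+1}$ belongs to $\mathcal L$ and is non-separable. It is concave if $\phi$ is convex. By Proposition 2.3, the move strictly lowers the value function at $\tau_{k-1}$ at every point. By Lemma 2.1(ii), it strictly lowers $\rho_\tau(H)$. Thus $\pi'$ is the unique minimizer on $\mathcal K$, and $\pi\in\mathcal K$.

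(ii) Take $\pi=\pi_N\cup\{1/(2N+2)\}$ and $\pi'=\pi_{N+1}$. We have $t_1<t_1'$, and

$$t_k=\frac{k-1}N\le\frac k{N+1}\qquad\text{for }2\le k\le N+1.$$

By (i), $\rho_{N+1}(H)<\rho_\pi(H)\le\rho_N(H)$. The claims on prices follow because $\rho_N(0)$ does not depend on $N$. For the seller, apply the result to $-\phi$. $\square$

*Remark 2.1.* The theorem also covers Brownian factors which have a drift and are correlated with $S$. An affine change of variables reduces them to our setting and preserves convexity.

## 3 Failure of monotonicity

### 3.1 The seller of a spread option

When $q>0$, Theorem 2.4 applies to the holder of a convex payoff. The next result shows that it fails for the seller.

**Theorem 3.1.** *Consider the entropic risk measure in the Bachelier model with $d=q=1$. Fix $t^*\in(0,1)$, and let*

$$H_R=(RZ_1-S_1-K_R)_+,\qquad K_R=\tfrac\lambda2(1+t^*)R^2-S_0.$$

*Let $\pi$ be a grid not containing $t^*$, and let $\tau$ be its first point after $t^*$. As $R\to\infty$, the seller's price of $H_R$ satisfies*

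$$p^s_\pi\sim\lambda^{-1}\exp\big(-\tfrac12\lambda^2t^*R^2+\tfrac12\lambda^2\sigma^2\tau\big). \tag{8}$$

*Consequently, if $N\nmid M$, there are $t^*$ and $R$ for which $\rho_N(-H_R)<\rho_M(-H_R)$.*

The consequence follows from (1). Choose $t^*<1/N$ so that $[t^*,1/N)$ meets neither $\pi_N$ nor $\pi_M$. Then $\tau=1/N$ for $\pi_N$, while $\tau>1/N$ for $\pi_M$.

The proof of (8) is in Section 5.1. The scenario which matters to the seller becomes recognizable abruptly at time $t^*$, as in the all-or-nothing phenomenon of sparse estimation [15]. To first order, only the next trading date counts.

### 3.2 Loss functions of polynomial growth

For the losses $l_p$, monotonicity fails even with a single traded asset and no other factor.

**Theorem 3.2.** *Suppose that $l(x)\le C(1+x_+^p)$ for some $C,p\ge1$. Consider the Bachelier or Black–Scholes model, with $d=1$, $q=0$ and any drift. Let $\pi$ be a grid and let $\delta,c>0$. There is a claim $H=\phi(S_1)$, taking three values, such that*

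$$\rho_\pi(H)\ge c\qquad\text{and}\qquad\rho_{\{0,t,1\}}(H)\le0\quad\text{for all }t\in(0,1)\text{ with }\operatorname{dist}(t,\pi)\ge\delta.$$

Thus any finite calendar, however dense, is beaten on some claim by a single trade at any date at distance at least $\delta$ from it. The proof is in Section 5.2. The theorem determines which sets of frequencies can be the good ones.

**Corollary 3.3.** *In the setting of Theorem 3.2, let $\mathcal U\subset\{1,\dots,N_0\}$ and $c>0$. The following are equivalent.*

*(i) Some bounded claim $H=\phi(S_1)$ satisfies $\rho_N(H)\le0$ for $N\in\mathcal U$, and $\rho_N(H)\ge c$ for all other $N\le N_0$.*

*(ii) If $N\in\mathcal U$, $N\mid M$ and $M\le N_0$, then $M\in\mathcal U$.*

*Proof.* By (1), (i) implies (ii). Assume (ii). If $1\in\mathcal U$, a large constant claim works. Otherwise let $\pi$ be the union of the grids $\pi_M$ with $M\le N_0$ and $M\notin\mathcal U$. For $N\in\mathcal U$, (1) and (ii) show that $1/N\notin\pi$. Apply Theorem 3.2 with $\delta$ smaller than the distances of these finitely many points to $\pi$. $\square$

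### 3.3 The Black–Scholes model

With lognormal martingale prices, no loss function has the monotonicity property. The construction uses log-periodic functions, the classical device by which Stieltjes and Heyde [11] showed that the lognormal law is not determined by its moments.

**Theorem 3.4.** *Consider the Black–Scholes model with $b=0$ and $q=0$, and any loss function satisfying Assumption 2.1. For every $M\ge1$ there is a claim $H=\phi(S_1)$, taking two values, such that*

$$\rho_N(H)=\rho(H)=0\ \text{ if }N\mid M,\qquad\rho_N(H)<0\ \text{ if }N\nmid M.$$

*Proof.* Since $l$ is convex and bounded below, its slope tends to $0$ at $-\infty$. We can thus choose points of differentiability $x_1<x_2$ with

$$l(x_1)<l(x_0)<l(x_2),\qquad l'(x_1)<l'(x_2).$$

Put $\omega=\sigma/M$. Let $L=x_2$ if $W_1\in[0,\alpha\omega)+\omega\mathbb Z$, and $L=x_1$ otherwise. By continuity, choose $\alpha\in(0,1)$ so that $\mathbb E[l(L)]=l(x_0)$. Set $H=-L$. Then $\rho(H)\le0$.

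Write $l'(L)=k(W_1)$ and $k_s(x)=\mathbb E[k(x+W_1-W_s)]$. For $s<1$, the function $k_s$ is continuous and $\omega$-periodic, and its first Fourier coefficient is nonzero. For $s<t\le1$, the Cameron–Martin formula gives

$$\mathbb E[l'(L)(S_t-S_s)\mid\mathcal F_s]=S_s\big(k_s(W_s+\sigma(t-s))-k_s(W_s)\big). \tag{9}$$

*Step 1: $N\mid M$.* The right side of (9) vanishes when $t-s=1/M$. So $S$ is a martingale along $\pi_M$ under the probability $\mathbb Q$ with bounded density proportional to $l'(L)$.

Let $\theta\in\mathcal A_{\pi_M}$ and $\xi$ satisfy $\mathbb E[l(L-V^\theta-\xi)]\le l(x_0)$. As $l$ grows at least linearly, $(V^\theta)_-$ is integrable under $\mathbb P$, hence under $\mathbb Q$. A finite horizon martingale transform whose terminal value has an integrable negative part is a martingale [12]. Hence $\mathbb E_{\mathbb Q}[V^\theta]=0$. Convexity now gives

$$l(x_0)\ge\mathbb E[l(L)]-\mathbb E[l'(L)(V^\theta+\xi)]=l(x_0)-\xi\,\mathbb E[l'(L)].$$

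So $\xi\ge0$. We conclude that $0\le\rho_M(H)\le\rho_N(H)\le\rho(H)\le0$.

*Step 2: $N\nmid M$.* Take $s=1-1/N>0$. The periodic function $k_s(\cdot+\sigma/N)-k_s$ has mean zero. Its first Fourier coefficient is nonzero, because $e^{2\pi iM/N}\ne1$. It is therefore positive on some bounded open interval $O$.

The gain $V=\mathbf 1_O(W_s)(S_1-S_s)$ is integrable and bounded below, and $\mathbb E[l'(L)V]>0$ by (9). By dominated convergence, $\mathbb E[l(L-rV)]<l(x_0)$ for a small $r>0$. This inequality persists when a small positive constant is added to $L$. Hence $\rho_N(H)<0$. $\square$

## 4 Examples

**Spark spread option.** Let $H=(S_1^e-h_RS_1^g-C)_+$ with $h_R>0$, where only the gas price $S^g$ is traded, as in [8]. Suppose that the two prices form a non-degenerate Brownian motion with drift. By Theorem 2.4, the buyer's entropic price increases strictly with $N$, for all values of the parameters. By Theorem 3.1, there are parameters for which the seller charges less with two trading dates than with 365.

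**Basket option.** Let $H$ be a call on a basket of Bachelier assets with positive weights, of which at least one is traded. The buyer's entropic price increases strictly with $N$. If all the assets are traded, the seller's price decreases strictly.

**Power losses.** Take $l=l_p$, $x_0>0$, and one Bachelier or Black–Scholes asset. By Corollary 3.3, some bounded claim has non-positive minimal risk for every even $N\le365$, and minimal risk at least $10^6$ for every odd $N\le365$.

These results have limits. The prices in (8) are exponentially small, although their ratio for two given grids can be made arbitrarily large by increasing $\sigma$. The gap in Theorem 3.4 can be very small. The claims of Theorems 3.2 and 3.4 are highly irregular. We do not know whether monotonicity holds for the holder of a convex payoff when prices are lognormal, or when the loss is $l_p$. In particular, we do not prove it for the lognormal spark spread computed in [8].

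## 5 Appendix

### 5.1 Proof of Theorem 3.1

Put $r=\lambda R$, $\kappa=\lambda\sigma$, and

$$\varepsilon=e^{-t^*r^2/2},\qquad\ell_t=\varepsilon\,e^{rZ_t-r^2t/2}.$$

The function $f$ associated with $-H_R$ in (5) satisfies $e^{f(B_1)}=\max(1,\ell_1e^{-\kappa W_1})$. In this proof, $V$ denotes a gain from trading $W$ along $\pi$, and $V_\tau$ its value at time $\tau$. By (5), it suffices to prove that

$$\inf_V\mathbb E[e^{f(B_1)-V}]=1+\varepsilon e^{\kappa^2\tau/2}+o(\varepsilon). \tag{10}$$

Define $d\mathbb Q=\varepsilon^{-1}\ell_1\,d\mathbb P$. Under $\mathbb Q$, the process $W$ is still an $(\mathcal F_t)$-Brownian motion independent of $Z$. The variable $\log\ell_t$ is Gaussian, with mean $(t-t^*)r^2/2$ and variance $r^2t$. So, in $\mathbb Q$-probability, $\ell_t\to0$ for $t<t^*$, and $\ell_t/r\to\infty$ for $t>t^*$.

*Step 1: upper bound.* Let $E=\{\ell_\tau\ge r\}$. Then $\mathbb P(E)\le\varepsilon/r$ by Markov's inequality, and $\mathbb Q(E)\to1$. Take $V=-\kappa\mathbf 1_E(W_1-W_\tau)$. Bounding the maximum by the sum gives

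$$\mathbb E[e^{f(B_1)-V}]\le1+\mathbb P(E)e^{\kappa^2/2}+\varepsilon\big(\mathbb Q(E)e^{\kappa^2\tau/2}+\mathbb Q(E^c)e^{\kappa^2/2}\big).$$

This is the upper bound in (10).

*Step 2: the optimal gain is negligible up to time $\tau$.* Let $V$ now be the optimal gain. The function $f$ is $\kappa$-Lipschitz in $x$, and each $T_t$ preserves this property. By Lemma 2.1(i), the optimal positions are bounded by $\kappa$.

Jensen's inequality, the bound $f\ge0$ and Step 1 give

$$\mathbb E[e^{-V_\tau}-1+V_\tau]\le\mathbb E[e^{-V}]-1=O(\varepsilon).$$

Hence $\mathbb P(|V_\tau|>\eta)=O(\varepsilon)$ for each $\eta>0$.

Let $s<t^*$ be the point of $\pi$ preceding $\tau$. The variable $V_\tau$ is measurable with respect to $\mathcal F_s\vee\sigma(W)$. On this $\sigma$-field, $d\mathbb Q/d\mathbb P=\ell_s/\varepsilon$. For every $\eta'>0$ we therefore have

$$\mathbb Q(|V_\tau|>\eta)\le\mathbb Q(\ell_s>\eta')+\eta'\varepsilon^{-1}\mathbb P(|V_\tau|>\eta).$$

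Letting $r\to\infty$ and then $\eta'\to0$ shows that $V_\tau\to0$ in $\mathbb Q$-probability.

*Step 3: lower bound.* Since $\mathbb E[e^{-V}]\ge1$,

$$\mathbb E[e^{f(B_1)-V}]\ge1+\varepsilon\,\mathbb E_{\mathbb Q}[e^{-\kappa W_1-V}]-\varepsilon\,\mathbb E_{\mathbb Q}\big[e^{-V}\min(e^{-\kappa W_1},\ell_1^{-1})\big].$$

The positions are bounded, so $e^{-V}$, $e^{-\kappa W_1-V}$ and $e^{-\kappa W_\tau-V_\tau}$ are bounded in $L^2(\mathbb Q)$, uniformly in $r$. As $\ell_1^{-1}\to0$ in $\mathbb Q$-probability, the last expectation tends to zero. Conditional Jensen's inequality and Step 2 give

$$\mathbb E_{\mathbb Q}[e^{-\kappa W_1-V}]\ge\mathbb E_{\mathbb Q}[e^{-\kappa W_\tau-V_\tau}]\longrightarrow e^{\kappa^2\tau/2}.$$

This proves (10). $\square$

### 5.2 Proof of Theorem 3.2

We may assume $\delta\le1/2$. Write $S_t=\psi(Y_t)$, where $Y_t=W_t+\beta t$ for a constant $\beta$, and $\psi(y)$ is $S_0+\sigma y$ or $S_0e^{\sigma y}$.

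Fix $x_1$ with $\gamma:=l(x_0)-l(x_1)>0$, and put $\tilde l=l(x_1+\cdot)$. We take $H=-x_1-L$, where $L$ is a function of $Y_1$ defined below. Then

$$l(-H-V-\xi)=\tilde l(L-V-\xi).$$

*Step 1: the claim.* The parameters are a large number $R$, a width $\varepsilon\in(0,1]$, and two levels $\Lambda,\Lambda'>0$. Constants $C$ depend only on $\pi$, $\delta$ and the model.

For $0\le i<n$, put $w_i=\varepsilon e^{-(1-t_i)R^2/2}$ and

$$I_i^-=[t_iR-6,\ t_iR-6+w_i],\qquad I_i^+=[t_iR-1-w_i,\ t_iR-1].$$

Put also $I_n=[R,R+\varepsilon]$. Define

$$L=\begin{cases}\Lambda&\text{if }Y_1\in I_n,\\0&\text{if }Y_1\in I_i^-\cup I_i^+\text{ for some }i<n,\\-\Lambda'&\text{otherwise.}\end{cases}$$

Let $a$ be the minimum of $\psi'$ on $[-6,R+1]$, and set

$$\kappa=1+\frac{\psi(R+1)-\psi(-6)}a\le e^{CR},\qquad\eta=\Lambda\kappa^{-n},\qquad\alpha=\varepsilon e^{-R^2/2}.$$

*Step 2: every strategy on $\pi$ loses on a set of comparable probability.* We show that each $\theta\in\mathcal A_\pi$ satisfies

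$$\mathbb P(L-V^\theta\ge\eta)\ge\alpha e^{-CR}. \tag{11}$$

We choose $\mathcal F_{t_{k-1}}$-measurable target intervals $J_k$ for $Y_{t_k}$, and consider the event $E$ that all the targets are hit.

*Climbing phase.* As long as $\theta_{i+1}\le\eta\kappa^i/a$, take $J_{i+1}=[t_{i+1}R,t_{i+1}R+1]$, or $J_n=I_n$ at the last step. For large $R$ these moves are upward. The gain on such a step is at most $\eta\kappa^i(\kappa-1)$. The total gain at $t_i$ is therefore at most $\eta(\kappa^i-1)$. If this phase lasts until maturity, then

$$L-V^\theta\ge\Lambda-\eta(\kappa^n-1)=\eta.$$

*Stopping phase.* Otherwise, let $i$ be the first index with $\theta_{i+1}>\eta\kappa^i/a$. Take $J_{i+1}=[t_iR-4,t_iR-3]$, or $J_n=I_i^+$ if $i=n-1$. The price falls by at least $a$, so the total gain at $t_{i+1}$ is at most $-\eta$.

At each later step except the last, take the interval of length $1/n$ adjacent to the current value of $Y$. Take it below that value if the position is non-negative, and above it otherwise. The process then stays in $[t_iR-5,t_iR-2]$ at the grid dates. If a last step remains, take $I_i^-$ if the position is non-negative, and $I_i^+$ otherwise. None of these later steps has a positive gain, and $L=0$ at maturity. Again $L-V^\theta\ge\eta$.

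Let $p_k=\mathbb P(Y_{t_k}\in J_k\mid\mathcal F_{t_{k-1}})$. A climbing step has displacement $h_kR+O(1)$, so

$$p_k\ge|J_k|e^{-h_kR^2/2-CR}.$$

Every other step has bounded displacement, so $p_k\ge|J_k|e^{-C}$. By the choice of the widths, $w_ie^{-t_iR^2/2}=\alpha$ for every $i$. Hence $p_1\cdots p_n\ge\alpha e^{-CR}$ on $E$, in all cases. Successive conditioning gives $\mathbb E[\mathbf 1_E/(p_1\cdots p_n)]=1$, and (11) follows.

*Step 3: one trade off the grid.* Let $\operatorname{dist}(t,\pi)\ge\delta$, so that $t\in[\delta,1-\delta]$. Put

$$F=\{|Y_t-tR|\le\delta R/4\},\qquad V=\frac\Lambda a\mathbf 1_F(S_1-S_t).$$

For large $R$, we have $V\ge\Lambda$ on $F\cap\{Y_1\in I_n\}$. We also have $V\ge0$ on $\{Y_1\in I_i^-\cup I_i^+\}$ when $t_i>t$. So, on $\{L\ge0\}$, the inequality $L-V\le0$ holds outside the event

$$\mathcal B=\big(F^c\cap\{Y_1\in I_n\}\big)\cup\bigcup_{t_i<t}\big(F\cap\{Y_1\in I_i^-\cup I_i^+\}\big).$$

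On $\mathcal B$ we have $L-V\le\kappa\Lambda$.

We now bound $\mathbb P(\mathcal B)$. First, $\mathbb P(Y_1\in I_n)\le\alpha e^{CR}$. Given $Y_1$, the variable $Y_t$ is Gaussian with mean $tY_1$ and variance at most $1/4$. The first part of $\mathcal B$ thus has probability at most $\alpha e^{-\delta^2R^2/8+CR}$.

Next,

$$\mathbb P(F)\le e^{-(t-\delta/2)R^2/2+CR},\qquad\mathbb P(Y_1\in I_i^-\cup I_i^+\mid\mathcal F_t)\le Cw_i.$$

For $t_i\le t-\delta$, the product of these bounds is at most $\alpha e^{-\delta R^2/4+CR}$. Altogether,

$$\mathbb P(\mathcal B)\le\alpha e^{-\delta^2R^2/8+CR}. \tag{12}$$

With $S^*=\sup_{s\le1}|S_s|$, we obtain

$$\mathbb E[\tilde l(L-V)]\le\mathbb E\big[\tilde l\big((2\Lambda S^*/a-\Lambda')_+\big)\big]+\mathbb P(\mathcal B)\,\tilde l(\kappa\Lambda). \tag{13}$$

*Step 4: choice of the parameters.* Put $\Gamma=e^{CR}$, with $C$ large enough for (11) and (12) and such that $2\kappa^n\le\Gamma$. Fix $R$ so large that

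$$4\,l(x_0)\,\Gamma^{2p+2}e^{-\delta^2R^2/8}\le\gamma/2.$$

There are arbitrarily large $\Lambda$ with

$$\tilde l(\Gamma\Lambda)\le2\Gamma^{2p}\,\tilde l(\Lambda/\Gamma).$$

Otherwise, iterating the reverse inequality would contradict the growth bound on $l$. For such a $\Lambda$, define $\varepsilon$ by

$$\alpha=\frac{2\,l(x_0)\,\Gamma}{\tilde l(\Lambda/\Gamma)}.$$

Take $\Lambda$ large enough that $\varepsilon\le1$ and $\Lambda/\Gamma\ge c$.

Let $\theta\in\mathcal A_\pi$ and $\xi\le\Lambda/\Gamma$. Since $\eta\ge2\Lambda/\Gamma$, inequality (11) gives

$$\mathbb E[\tilde l(L-V^\theta-\xi)]\ge\alpha\Gamma^{-1}\tilde l(\Lambda/\Gamma)=2\,l(x_0)>l(x_0).$$

Hence $\rho_\pi(H)\ge c$, whatever the value of $\Lambda'$.

By (12) and the choice of $R$, the second term in (13) is at most $\gamma/2$. Since $S^*$ has moments of all orders, the first term tends to $l(x_1)$ as $\Lambda'\to\infty$. Choose $\Lambda'$ so that it is at most $l(x_1)+\gamma/2$. Then $\mathbb E[\tilde l(L-V)]\le l(x_0)$ for every $t$ considered in Step 3, and so $\rho_{\{0,t,1\}}(H)\le0$. $\square$
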